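# An $n^{3/2}$ Law for the Weight-Rounding Error on Linear Regions of Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum error that weight rounding causes in a ReLU network is NP-hard to compute. The AppMax method of Šíma and Vidnerová replaces it by the maximum over the linear region of a data point. We determine how much of the error such a region reveals, for independently dithered rounding, to first order in the rounding step, and for inputs from $[0,1]^n$. For one-output networks of any depth with any nondegenerate weights, the expected AppMax value at most inputs is at least $n^{3/2}/\kappa$ times the typical error of the first layer, up to a root-logarithmic factor. Here $\kappa$ measures the number of regions along a random line. On a set of nearly full volume, the worst-case error is at least of order $\sqrt n$ times the typical error of the first layer. Up to a root-logarithmic factor, it is at most $\sqrt n$ times the typical total error. For bias-free Gaussian networks of fixed depth, with $N$ hidden neurons and all widths much larger than $n$, we obtain the exact law. The outputs and errors on a cross-section of a typical region fill a ball whose radius is $\pi n^{3/2}/(\sqrt3N)$ standard deviations. Hence misclassified points disappear from the regions at $N\asymp n^{3/2}$. For equal widths and steps, AppMax finds a vanishing fraction of the maximum even with subexponentially many samples, whereas a method without linear programming comes within a root-logarithmic factor of it.

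**Keywords:** Deep neural networks · Weight rounding · Linear regions · Isoperimetry · Phase transition.

## 1 Introduction

Storing the weights of a deep neural network in fewer bits saves energy, but it changes the function that the network computes. Šíma and Vidnerová [22] asked how large this change can be. They found that interval propagation overestimates it by orders of magnitude, and they proved that the exact maximum is NP-hard to compute already for two layers. Their AppMax method, later adapted to the cross-entropy loss [21], therefore maximizes the error by linear programming over the polytope on which a data point keeps its activation pattern.

No result relates the value found by AppMax to the true maximum, and the experiments in [22] call for an explanation. AppMax raised the mean error fourfold on one network, but only by a tenth on a larger one. On the smaller network, about nine polytopes in ten contained a misclassified point, regardless of the bitwidth. The authors also left open how the volumes of the polytopes could yield a global error estimate. In this paper, we address these questions for dithered rounding, to first order in the rounding step (Section 2).

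First, we consider one-output networks of any depth whose weights are arbitrary, for example trained, subject to a nondegeneracy condition (Section 3). Let $n$ be the number of inputs and $\kappa$ the total surface area of the polytopes, which can be measured by counting polytopes along lines. We prove that most polytopes have volume at least about $(n/\kappa)^n$. On these, AppMax finds at least about $n^{3/2}/\kappa$ times the typical error of the first layer. We also give an upper bound of the same form for polytopes whose facets face all directions evenly.

We then turn the volumes into a guarantee that holds for all inputs at once (Section 4). It places the worst case over most of the domain at about $\sqrt n$ standard deviations or less, with no explicit dependence on the depth. A lower bound of order $\sqrt n$ holds in terms of the first layer. When the backpropagated signals at different inputs are correlated, a point attaining it can be written down directly.

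Our main result is an exact law for wide bias-free Gaussian networks of fixed depth (Section 5). The outputs and errors on a cross-section of a typical polytope fill a ball of radius
$$R=\frac{\pi}{\sqrt3}\cdot\frac{n^{3/2}}{N}$$
standard deviations, however the $N$ hidden neurons are divided among the layers. This determines the value of AppMax and the probability of a misclassified polytope. For equal widths and steps, it also shows that AppMax on $T$ samples finds only an $O(n/N+\sqrt{\ln(2T)/n})$ fraction of the maximum. We compare the law with the published experiments in Section 6.

The closest geometric work is that of Hanin and Rolnick [14,15]. For random networks, they bound the density of the boundaries and the number of regions. They also observe that the number of regions along a line stays of order $N$ during training. Their results control the distance to the *nearest* facet, whereas a linear program travels to a distant vertex. For one random layer, the diameter of a cell is known up to logarithms from one-bit compressed sensing [16], and related Poisson cells are studied in [1]. The adversarial examples for random networks in [4,18] and the Lipschitz bounds in [8] do not keep the activation pattern fixed. Other work gives sound bounds on the quantization error [7], a first-order analysis of floating-point inference [5], and further worst-case hardness results [9]. Our tools are known ones, chiefly isoperimetry for polytopes [3] and Gordon's inequality [12], which Stojnic [23] applied to the perceptron.

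## 2 A Formal Model of Networks and Dithered Rounding

A network has inputs $x\in K=[0,1]^n$, where $n\ge100$. It has $L$ hidden layers of $N_1,\dots,N_L$ neurons and $m$ linear outputs, and we put $N=\sum_\ell N_\ell$. It computes
$$h_0=x,\qquad \xi_\ell=W_\ell h_{\ell-1},\qquad h_\ell=(\xi_\ell)_+,\qquad f=\xi_{L+1},$$
where $(\cdot)_+$ is the coordinatewise positive part. Biases, if present, are weights from an extra state equal to 1. The norm $\|\cdot\|$ is the Euclidean or the operator norm, and $c,C$ denote positive constants, which are absolute in Sections 3 and 4.

An input $x$ is *regular* if no hidden excitation vanishes at $x$. Fixing the states (active or saturated) that the neurons have at $x$ makes every excitation an affine function of the input, whose coefficients are the shortcut weights of [22]. The *polytope* $P(x)$ consists of the points of $K$ at which each of these functions has the same sign as at $x$ or is zero.

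Layer $\ell$ is rounded with step $\delta s_\ell$, where $s_\ell>0$. We use *subtractive dither*: each weight is rounded to a grid with its own uniformly random offset. The rounded weights are then
$$\widetilde W_\ell=W_\ell+\delta s_\ell\Delta_\ell ,$$
where all entries of the $\Delta_\ell$ are independent and uniform on $[-\frac12,\frac12]$, whatever the original weights are [13]. Thus weights that are shared, as in a convolution, would have to be rounded separately.

At a regular input $y$, the rounded network satisfies $\tilde f(y)=f(y)+\delta e(y)+O(\delta^2)$, where
$$e(y)=\sum_{\ell=1}^{L+1}s_\ell\, b_\ell^{\top}\Delta_\ell\, h_{\ell-1}(y). \tag{1}$$
Here $b_\ell=\partial f/\partial\xi_\ell$ is the $N_\ell\times m$ matrix of backpropagated signals, and $b_{L+1}=I$. Inside a polytope, $b_\ell$ is constant and $e$ is affine. When we maximize over a polytope, $e$ denotes this affine function. Suprema over several polytopes range over regular points.

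AppMax maximizes $\|\tilde f-f\|_1$ over the inputs that have the same activation pattern as $x$ in both networks and the same signs of the $m$ errors. Suppose that $x$ is regular and that no $e_k(x)$ vanishes. Then $x$ satisfies all these constraints strictly, so the linear program is stable as $\delta\to0$. Its value divided by $\delta$ tends to
$$A(x)=\max\Big\{\sum_{k}\nu_ke_k(y)\;:\;y\in P(x),\ \nu_ke_k(y)\ge0\text{ for all }k\Big\},\qquad \nu_k=\operatorname{sgn}e_k(x). \tag{2}$$

In Sections 3 and 4 we take $m=1$, so that $A(x)=\max_{P(x)}\nu_1e$. Expectations there are over the dither. We use three scales:
$$\sigma(x)=\sqrt{\operatorname{Var}e(x)},\qquad \sigma_1(x)=\sqrt n\,s_1\|b_1(x)\|,\qquad \sigma_2(x)=\sqrt{n\,\|\operatorname{Cov}\nabla e(x)\|}.$$
The first is the typical error at $x$. When $\|x\|\asymp\sqrt n$, the second has the order of the typical error caused by the first layer alone. The third measures how much the affine function $e$ changes over a distance $\sqrt n$ in the most sensitive fixed direction. For comparison, Hoeffding's inequality shows that plain testing on $T$ points finds only $O(\sqrt{\ln 2T})$ standard deviations.

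## 3 The Polytopes of Arbitrary Networks

We call a network *nondegenerate* if almost every input is regular. Its polytopes then tile $K$. Put
$$\kappa(P)=\frac{\operatorname{vol}_{n-1}(\partial P)}{\operatorname{vol}P},\qquad \kappa=\sum_P\operatorname{vol}_{n-1}(\partial P),\qquad \lambda=\ln(3+N/n).$$
Thus $\kappa\ge2n$ is the mean of $\kappa(P(x))$ over $x\in K$. By Cauchy's formula [20], a uniformly random line stays in one polytope for a mean length $\Theta(\sqrt n/\kappa)$. Up to a constant, $\kappa$ is therefore the number of polytopes met per length $\sqrt n$, the diameter of $K$. For one hidden layer we have $\kappa\le2n+2\sqrt2N$, because hyperplane sections of $K$ have area at most $\sqrt2$ [2].

This one-dimensional count controls the $n$-dimensional volumes. Inequality (3) below is the known isoperimetric inequality for polytopes with few facets [3], whose short proof we include.

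**Theorem 1.** *Every polytope of a nondegenerate network satisfies*
$$(\operatorname{vol}P)^{1/n}\ge\frac{c\,n}{\kappa(P)\sqrt\lambda}. \tag{3}$$
*For $0<\eta<1$, let $U_\eta$ be the union of the polytopes with $\kappa(P)\le\kappa/\eta$. Then $\operatorname{vol}U_\eta\ge1-\eta$, and $U_\eta$ consists of at most $(C\kappa\sqrt\lambda/(\eta n))^n$ polytopes.*

*Proof.* The polytope $P$ has at most $N+2n$ facets. Let $a_j$ be their unit normals, and let $Q=\{v:|\langle a_j,v\rangle|\le1\text{ for all }j\}$. An intersection of $F\ge n$ such slabs has volume at least $(c/\sqrt{\ln(1+F/n)})^n$ [6,10]. Hence $(\operatorname{vol}Q)^{1/n}\ge c/\sqrt\lambda$.

The support function of $Q$ is at most 1 at each $a_j$. Minkowski's inequality for mixed volumes [20] therefore gives
$$\operatorname{vol}_{n-1}(\partial P)\ge nV(P,\dots,P,Q)\ge n(\operatorname{vol}P)^{1-1/n}(\operatorname{vol}Q)^{1/n},$$
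which is (3). Markov's inequality bounds the volume of $U_\eta$, and (3) bounds the number of its polytopes. □

For the upper bound on AppMax, we need to know how evenly the facets surround the polytope. Let $\alpha_j$ be the area of the $j$th facet divided by $\operatorname{vol}P$, and let $M=\sum_j\alpha_ja_ja_j^\top$. The trace of $M$ is $\kappa(P)$. Let $\chi(P)\in(0,1]$ be the ratio of the smallest eigenvalue of $M$ to its mean eigenvalue.

**Theorem 2.** *Let $x$ be a regular interior point of $K$ for a nondegenerate network with one output, and let $P=P(x)$. Then*
$$\frac{c}{\sqrt\lambda}\cdot\frac{n^{3/2}}{\kappa(P)}\,\sigma_1(x)\;\le\;\mathbb E\,A(x)\;\le\;\sigma(x)+\frac{C\sqrt{\ln(N+n)}}{\chi(P)}\cdot\frac{n^{3/2}}{\kappa(P)}\,\sigma_2(x).$$

*Proof.* For the lower bound, we may assume that $\beta=s_1\|b_1\|>0$. Multiply each dither variable by the sign of the entry of $b_\ell$ that accompanies it in (1), taking the sign of 0 to be 1. All states are nonnegative on $P$, so both $X=\max_Pe$ and $e(x)$ are nondecreasing in the new variables. Symmetry and Harris's correlation inequality give
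$$\mathbb E\,A(x)=2\,\mathbb E\big[X\,\mathbf 1_{e(x)>0}\big]\ge\mathbb E X.$$

Let $\theta\in\mathbb R^n$ have the coordinates $\theta_i=s_1\sum_jb_{1,j}\Delta_{1,ji}$, and let $Q=P-P$. We average over all the other dither variables and use the symmetry of $\theta$. This gives
$$\mathbb EX\ge\mathbb E\max_{y\in P}\langle\theta,y\rangle=\tfrac12\,\mathbb E\max_{v\in Q}\langle\theta,v\rangle .$$
The $\theta_i$ are independent, and their densities are at most $\sqrt2/\beta$ by [2]. Santaló's inequality [20] bounds the volume of the polar body of $Q$ by $(2\pi \mathrm e/n)^n/\operatorname{vol}P$. Thus
$$\Pr\Big[\max_{v\in Q}\langle\theta,v\rangle\le r\Big]\le\Big(\frac{2\sqrt2\,\pi\mathrm e\,r}{\beta n}\Big)^n\frac1{\operatorname{vol}P}.$$
The right-hand side is at most $1/2$ for $r=c\beta n(\operatorname{vol}P)^{1/n}$. The lower bound now follows from (3).

For the upper bound, let $d_j(y)$ be the distance from $y\in P$ to the hyperplane of the $j$th facet. Cutting $P$ into pyramids with apex $y$ shows that $\sum_j\alpha_jd_j(y)=n$. Moreover, $|\langle a_j,y-x\rangle|\le d_j(x)+d_j(y)$. Hence
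$$|e(y)-e(x)|=\Big|\sum_j\alpha_j\langle\nabla e,M^{-1}a_j\rangle\langle a_j,y-x\rangle\Big|\le2n\max_j|\langle\nabla e,M^{-1}a_j\rangle|.$$
Each variable under the maximum is a linear combination of dither variables, with standard deviation at most $\sigma_2\sqrt n/(\chi(P)\kappa(P))$. Hoeffding's inequality and a union bound over the facets complete the proof. □

In particular, $\mathbb E A(x)\ge c\eta\,\sigma_1(x)\,n^{3/2}/(\kappa\sqrt\lambda)$ for almost every $x\in U_\eta$.

## 4 The Error on a Global Scale

The volumes of the polytopes sum to one, so they can serve as weights in a union bound. This gives a guarantee for all inputs, including those chosen with knowledge of the rounded weights.

**Theorem 3.** *Consider a nondegenerate network with one output, and let $0<\eta<1$. With probability at least $1-\eta$ over the dither, all regular $y\in K$ satisfy*
$$|e(y)|\le C\sigma(y)\sqrt{n+\ln\frac1{\eta\operatorname{vol}P(y)}}\,.$$
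*In that case, $|e(y)|\le C\sigma(y)\sqrt{n\ln(\kappa\lambda/(\eta n))}$ for all regular $y\in U_\eta$.*

*Proof.* Write (1) as $e(y)=\langle\Delta,F(y)\rangle$, where $\Delta$ collects all dither variables. Then $\|F(y)\|=\sqrt{12}\,\sigma(y)$. On a polytope $P$ the map $F$ is affine, so its values span a space of dimension at most $n+1$. The unit sphere of this space has a $\frac12$-net of at most $5^{n+1}$ points.

By Hoeffding's inequality, $|e(y)|\le2r\|F(y)\|$ holds throughout $P$, except with probability at most $5^{n+1}\exp(-2r^2)$. Choose $r$ so that this probability equals $\eta\operatorname{vol}P$, and sum over $P$. The second claim follows from (3) and $\kappa\ge2n$. □

The set $U_\eta$ does not depend on the rounding. The factor $\sqrt n$ cannot be avoided by choosing another such set.

**Theorem 4.** *Consider a network with one output and a set $U\subseteq K$ of regular points, independent of the dither, with $\operatorname{vol}U\ge1/2$.*

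1. *If $\sigma_1\ge s$ on $U$, then $\mathbb E\sup_U|e|\ge c\,s\sqrt n$.*
2. *Suppose that $\sqrt n\,s_1|\langle b_1,u\rangle|\ge s$ on $U$ for a given unit vector $u$ that is independent of the dither. Then $O(nN_1)$ arithmetic operations on $u$, $\Delta_1$ and fresh random numbers produce a point $x'\in K$ with $\mathbb E\big[|e(x')|\mathbf 1_{x'\in U}\big]\ge c\,s\sqrt n$.*

*Proof.* 1. The points of $K$ within distance $c\sqrt n$ of a given line lie in a cylinder of length $\sqrt n$. For small $c$, its volume is at most $\mathrm e^{-n}$. We can therefore choose at least $\mathrm e^n/2$ nonzero points $x^a\in U$ in succession, each at distance at least $c\sqrt n$ from the lines spanned by its predecessors.

The matrices $F_a=b_1(x^a)(x^a)^\top/\|b_1(x^a)\|$ have entries bounded by 1 and mutual Frobenius distances at least $c\sqrt n$. Talagrand's minoration [24] states that, for $T$ vectors with entries bounded by 1 and mutual distances at least $d$, the expected maximum of their inner products with a vector of random signs is at least $c\min(d\sqrt{\ln T},d^2)$. Here this is at least $cn$. Jensen's inequality, applied to the magnitudes of the entries of $\Delta_1$ and to all other dither variables, gives $\mathbb E\max_a|e(x^a)|\ge(s/\sqrt n)\cdot cn$.

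2. We take a randomized version of the gradient-sign step [11], using the product of Salem and Zygmund [19] to make its effect exactly linear. For each input coordinate $i$, put
$$\varphi_i=\mathrm e^{-1/8}\operatorname{Im}\prod_{j=1}^{N_1}\big(1+\sqrt{-1}\,u_j\Delta_{1,ji}\big).$$
Then $|\varphi_i|\le1$, $\mathbb E\varphi_i=0$, and $\mathbb E[\Delta_{1,ji}\varphi_i]=\mathrm e^{-1/8}u_j/12$. Draw a sign $\zeta_i$ with mean $\varphi_i$. Choose $x'_i$ uniformly from $[\frac12,1]$ if $\zeta_i=1$, and from $[0,\frac12]$ otherwise.

The point $x'$ is uniform on $K$, and $\mathbb E[\Delta_{1,ji}\mid x']=\zeta_i\mathrm e^{-1/8}u_j/12$. The remaining dither variables are independent of $x'$. Hence, for regular $x'$,
$$\mathbb E[e(x')\mid x']=\frac{\mathrm e^{-1/8}}{12}\,s_1\langle b_1(x'),u\rangle\sum_{i=1}^n\zeta_ix'_i .$$
The summands are independent, with mean $1/4$ and variance $13/48$. By Chebyshev's inequality, their sum is at least $n/8$ with probability at least $3/4$. With probability at least $1/4$, this happens while $x'\in U$, which proves the claim. □

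Suppose that $\sigma$ and $\sigma_1$ have a common order $\bar\sigma$ on most of $K$. Then the worst case over most of $K$ is $\bar\sigma\sqrt n$ up to a root-logarithmic factor. By Theorem 2, AppMax recovers at least about an $n/\kappa$ fraction of it.

## 5 The Exact Law for Gaussian Networks

A *wide Gaussian network* has no biases, and its weights are independent. The entries of $W_\ell$ are $\mathcal N(0,2/N_\ell)$ for $\ell\le L$, and the output weights are $\mathcal N(0,1)$. We fix $L$ and $m$, and let $n\to\infty$ with $N_\ell/n\to\infty$ for every hidden layer. The steps $s_\ell$ are arbitrary.

The point $x$ is uniform on $K$ and independent of the network and the dither. Constants may now depend on $L$ and $m$, and $o_P,O_P$ denote bounds in probability. Put
$$\rho=\frac nN,\qquad R=\frac\pi{\sqrt3}\,\rho\sqrt n,\qquad \sigma_0^2=\frac1{12}\Big(\sum_{\ell\le L}\frac{s_\ell^2N_\ell}2+s_{L+1}^2\Big).$$

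Without biases, the sign constraints define a cone, so we study its cross-section. For $v\perp x$, write $y_v=x+\|x\|v$. Let $Z$ be the set of those $v\perp x$ for which $y_v$ satisfies the sign constraints of $P(x)$, and let $Z_K=\{v\in Z:y_v\in K\}$. With $f$ and $e$ denoting their linear pieces at $x$, define
$$\Psi(v)=\frac1{\|x\|}\Big(f(y_v),\ \frac{e(y_v)}{\sigma_0}\Big)\in\mathbb R^{2m}.$$

**Theorem 5.** *For a wide Gaussian network, $\Psi(0)$ converges in distribution to $\mathcal N(0,I_{2m})$. Both $\Psi(Z)$ and $\Psi(Z_K)$ are within Hausdorff distance $o_P(R)$ of the ball with center $\Psi(0)$ and radius $R$.*

The constraints of a deep network are dependent, since each layer acts on the previous one. We first show that they are a small perturbation of independent constraints. Let $D_\ell$ be the diagonal 0–1 matrix of the neurons of layer $\ell$ that are active at $x$. Put $J_0=I$ and $J_\ell=D_\ell W_\ell J_{\ell-1}$. We identify $x^\perp$ with $\mathbb R^{n-1}$.

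**Lemma 1.** *There are $\varepsilon=o(1)$, a standard Gaussian $N\times(n-1)$ matrix $G$, and a vector $t$ of $N$ independent half-normal variables, with $G$, $t$, $x$ independent, such that the following holds with probability at least $1-\mathrm e^{-cn}$. We have $\|J_\ell^\top J_\ell-I\|\le\varepsilon$ for all $\ell$, and*
$$Z=\{v:\ G_\ell B_\ell v\le(1+\langle p_\ell,v\rangle)\,t_\ell\ \text{ for }\ell=1,\dots,L\}, \tag{4}$$
*where $G_\ell,t_\ell$ are the blocks of layer $\ell$, $\|B_\ell-I\|\le\varepsilon$, and $\|p_\ell\|\le\varepsilon$.*

*Proof.* Condition on $x$ and on the layers before $\ell$, and put $\Sigma=J_{\ell-1}^\top J_{\ell-1}$. The rows $a_j$ of $\sqrt{N_\ell/2}\,W_\ell J_{\ell-1}$ are independent $\mathcal N(0,\Sigma)$ vectors. The matrix $J_\ell^\top J_\ell$ is the average of the matrices $2\cdot\mathbf 1_{\langle a_j,x\rangle>0}\,a_ja_j^\top$, whose mean is $\Sigma$ by symmetry. By [26, Theorem 5.39], it lies within $C\sqrt{n/N_\ell}\,\|\Sigma\|$ of $\Sigma$, except with probability $2\mathrm e^{-n}$. Induction on $\ell$ proves the first claim.

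Let $\hat x=x/\|x\|$, let $\tau^2=\hat x^\top\Sigma\hat x$, and let $\Sigma_\perp$ be the Schur complement of $\Sigma$ on $x^\perp$. For $v\perp x$, Gaussian regression gives
$$\langle a_j,\hat x+v\rangle=\tau\zeta_j\big(1+\hat x^\top\Sigma v/\tau^2\big)+\langle g_j,\Sigma_\perp^{1/2}v\rangle,$$
with independent standard Gaussian $\zeta_j\in\mathbb R$ and $g_j\in x^\perp$. Take $t_j=|\zeta_j|$, and take $-\operatorname{sgn}(\zeta_j)g_j$ as the corresponding row of $G$. Put $B_\ell=\Sigma_\perp^{1/2}/\tau$ and $\langle p_\ell,v\rangle=\hat x^\top\Sigma v/\tau^2$. This gives (4). The conditional law of $(G_\ell,t_\ell)$ does not depend on the conditioning, which proves the independence. □

We next use Gordon's inequality [12] in the form given in [25]. Let $S$ and $Y$ be compact, let $\psi$ be continuous, and let $g,q$ be independent standard Gaussian vectors. Then
$$\Pr\Big[\min_{v\in S}\max_{z\in Y}\big(\langle z,Gv\rangle+\psi(v,z)\big)<r\Big]\le2\Pr\Big[\min_{v\in S}\max_{z\in Y}\big(\|v\|\langle g,z\rangle+\|z\|\langle q,v\rangle+\psi(v,z)\big)\le r\Big]. \tag{5}$$
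By transposition, the same holds with the minimum over $z$ and the maximum over $v$.

**Lemma 2.** *With probability at least $1-\mathrm e^{-cn}$, every $v\in Z$ has $\|v\|\le5\rho$. If $\gamma$ is standard Gaussian in $x^\perp$ and independent of the hidden layers given $x$, then the maxima of $\langle\gamma,v\rangle$ over $Z$ and over $Z_K$ both equal $(1+o_P(1))R$.*

*Proof. Step 1: a scalar computation.* Put $\phi(r)=\|(rg-t)_+\|$, which is nondecreasing in $r\ge0$. The density of $t_j$ at zero and $\mathbb E(g_j)_+^3$ both equal $\sqrt{2/\pi}$. Hence, as $r\to0$,
$$\mathbb E(rg_j-t_j)_+^2=(1+o(1))\frac{2r^3}{3\pi},\qquad \mathbb E(rg_j-t_j)_+^4=O(r^5).$$
Since $N\rho=n$, Chebyshev's inequality and monotonicity give
$$\frac{\phi(s\rho)}{\rho\sqrt n}=\sqrt{\frac{2s^3}{3\pi}}+o_P(1)\quad\text{uniformly for }0\le s\le5. \tag{6}$$
For fixed $s>0$, a fixed downward deviation in (6) has probability at most $\mathrm e^{-cn}$, by the lower-tail bound for sums of independent nonnegative variables. The constant in $R$ comes from
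$$\max_{s\ge0}\Big(s^2-\frac{2s^3}{3\pi}\Big)=\frac{\pi^2}3,\quad\text{attained at }s=\pi. \tag{7}$$

*Step 2: the effect of a perturbation.* Let $\Gamma=\max_{\|u\|\le1}\|(Gu-t/\rho)_+\|$. This is the maximum of $\langle z,Gu-t/\rho\rangle$ over unit vectors $u$ and over $z\ge0$ with $\|z\|\le1$. The Sudakov–Fernique inequality gives $\mathbb E[\Gamma\mid t]\le\mathbb E[\phi(\rho)\mid t]/\rho+\sqrt n$.

Now $\mathbb E[\phi(\rho)^2\mid t]/\rho^2$ is a sum of independent variables in $[0,\frac12]$ with total mean $O(n)$, and $\Gamma$ is 1-Lipschitz in $G$. Thus $\Gamma\le C\sqrt n$ with probability at least $1-\mathrm e^{-cn}$. By scaling,
$$\|(G_\ell u-5\varepsilon t_\ell)_+\|\le5\varepsilon\rho\Gamma=o(\rho\sqrt n)\quad\text{whenever }\|u\|\le5\varepsilon\rho. \tag{8}$$
This bound is uniform in $u$, so it does not matter that $B_\ell$ depends on earlier blocks of $G$.

*Step 3: upper bounds.* Let $v\in Z$ with $\|v\|\le5\rho$, and put $v'=v/(1+10\varepsilon)$. Combining (4) with (8) for $u=(I-B_\ell)v$ gives
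$$\|(Gv'-t)_+\|\le5\sqrt L\,\varepsilon\rho\Gamma=o(\rho\sqrt n). \tag{9}$$
Apply (5) with $Y=\{z\ge0:\|z\|\le1\}$ and $\psi=-\langle t,z\rangle$. The min–max on the left is $\min_{v\in S}\|(Gv-t)_+\|$. The one on the right is at least
$$\min_{v\in S}\big(\phi(\|v\|)+\langle q,v\rangle\big), \tag{10}$$
provided that $\phi(\|v\|)>0$ on $S$.

First let $S$ be the sphere of radius $5\rho/(1+10\varepsilon)$. Since $\sqrt{250/(3\pi)}>5$, the value (10) is at least $c\rho\sqrt n$ with probability at least $1-\mathrm e^{-cn}$. By (9), $Z$ then has no point of norm $5\rho$. As $Z$ is convex and contains 0, the first claim follows.

Next fix $a\in(\pi/\sqrt3,5)$, and let $S=\{v:\|v\|\le5\rho,\ \langle\gamma,v\rangle\ge a\rho\|\gamma\|\}$. Uniformly over $v\in S$ of norm $s\rho$, we have
$$-\langle q,v\rangle\le\rho\sqrt n\,\big(\sqrt{s^2-a^2}+o_P(1)\big).$$
By (6) and (7), the value (10) exceeds a positive multiple of $\rho\sqrt n$ with probability tending to 1. So no point satisfying (9) lies in $S$. Letting $a$ decrease to $\pi/\sqrt3$ gives $\max_Z\langle\gamma,v\rangle\le(1+o_P(1))R$.

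*Step 4: a candidate inside the cube.* Fix $0<a<a'<\pi/\sqrt3$, and now let
$$S=\{v\perp x:\ y_v\in K,\ \|v\|\le5\rho,\ \langle\gamma,v\rangle\ge a\rho\|\gamma\|\}.$$
This set is compact, convex, and independent of $(G,t)$. The vector $u=(a'\gamma+\sqrt{\pi^2-a'^2}\,q)/\pi$ is standard Gaussian in $x^\perp$. We claim that, with probability tending to 1, $S$ contains a point $v^*$ within $o_P(\rho)$ of $\pi\rho u/\sqrt n$.

Put $\omega=\rho^{1/3}$. Obtain $x^\circ$ from $x$ by zeroing the coordinates outside $[\omega,1-\omega]$. Obtain $u'$ from $u$ by zeroing the same coordinates and also those with $|u_i|>1/\omega$. Then $\|u-u'\|=o_P(\sqrt n)$. Therefore $u''=u'-\frac{\langle u',x\rangle}{\langle x^\circ,x\rangle}x^\circ$ differs from $u'$ by $o_P(1)\,x^\circ$.

The vector $v^*=\pi\rho u''/\sqrt n$ is orthogonal to $x$. With probability tending to 1, $y_{v^*}$ differs from $x$ only in coordinates lying in $[\omega,1-\omega]$, and there by at most $2\pi\rho/\omega\le\omega$. Also $\|v^*\|=(\pi+o_P(1))\rho$ and $\langle\gamma,v^*\rangle=(a'+o_P(1))\rho\|\gamma\|$. This proves the claim.

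*Step 5: the lower bound.* For a small fixed $\mu>0$, apply the transposed form of (5) to
$$\min_{z\ge0,\ \|z\|=1}\ \max_{v\in S}\ \langle z,(1-\mu)t-Gv\rangle .$$
Choosing $v=v^*$ bounds the auxiliary min–max from below by $\langle q,v^*\rangle-(1-\mu)\phi(\|v^*\|/(1-\mu))$. By (6), this equals
$$\rho\sqrt n\,\Big(\sqrt{\pi^2-a'^2}-\sqrt{\frac{2\pi^2}{3(1-\mu)}}+o_P(1)\Big).$$
Since $a'^2<\pi^2/3$, it exceeds $\mu\rho\sqrt n$ with probability tending to 1 if $\mu$ is small. Thus, with probability tending to 1, for every $z\ge0$ there is $v\in S$ with
$$\langle z,t-Gv\rangle\ge\mu\big(\langle t,z\rangle+\rho\sqrt n\,\|z\|\big).$$

Let $r(v)$ be the vector of slacks in (4). Using (8) with $u=(B_\ell-I)v$, we get for the same $v$
$$\langle z,r(v)\rangle\ge(\mu-10\varepsilon)\langle t,z\rangle+\big(\mu\rho\sqrt n-5\sqrt L\,\varepsilon\rho\Gamma\big)\|z\|\ge0 .$$
The map $r$ is affine and $S$ is convex. By the minimax theorem, a single $v\in S$ has $r(v)\ge0$, and so lies in $Z_K$. Letting $a$ increase to $\pi/\sqrt3$ completes the proof. □

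It remains to show that the gradients of the outputs and of the errors behave like the vector $\gamma$.

**Lemma 3.** *For $\ell\le L$, we have $b_\ell^\top b_\ell=(N_\ell/2)(I+o_P(1))$, and the fourth powers of the row norms of $b_\ell$ sum to $O_P(N_\ell)$. If $m=1$ and $x'$ is an independent copy of $x$, then $\langle b_1(x),b_1(x')\rangle\ge(2^{-L}-o_P(1))N_1/2$.*

*Proof.* In each hidden layer, a fraction $\frac12+o_P(1)$ of the neurons is active at $x$. A fraction of at least $\frac14-o_P(1)$ is active at both $x$ and $x'$, since the two nonnegative state vectors form an angle of at most $\pi/2$. We use downward induction, starting from $b_L=D_LW_{L+1}^\top$.

For $\ell<L$, let $\Pi$ project onto the span of $h_\ell(x)$ and $h_\ell(x')$. Let $W''$ be an independent copy of $W=W_{\ell+1}$, and put $W'=W(I-\Pi)+W''\Pi$. The activation patterns at $x$ and $x'$ depend on $W$ only through $W\Pi$. Hence the Gaussian matrix $W'$ is independent of these patterns and of $b_{\ell+1}(x),b_{\ell+1}(x')$. At either point,
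$$b_\ell=D_\ell W'^\top b_{\ell+1}+D_\ell\Pi(W-W'')^\top b_{\ell+1}.$$

The last term has norm $O_P(1)$. To see this, take a unit vector $u$ in the range of $\Pi$ that is determined by the two inputs and the first $\ell$ layers. Each coordinate of $b_{\ell+1}^\top Wu$ is the derivative of an output in the direction $u$. It has second moment at most 1, because a masked layer does not increase the expected squared norm. Also $b_{\ell+1}^\top W''u=O_P(1)$, by independence and the induction hypothesis.

The rows of $W'^\top(b_{\ell+1}(x),b_{\ell+1}(x'))$ are independent Gaussian vectors. Their covariance is $2/N_{\ell+1}$ times the Gram matrix of the columns of $(b_{\ell+1}(x),b_{\ell+1}(x'))$. The law of large numbers gives the first two claims for layer $\ell$. It also shows that $2\langle b_\ell(x),b_\ell(x')\rangle/N_\ell$, which is at least $\frac12-o_P(1)$ for $\ell=L$, falls by a factor of at most $2+o_P(1)$ per layer. □

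*Proof of Theorem 5.* Given the hidden layers, the gradients of $f_1,\dots,f_m$ are independent $\mathcal N(0,J_L^\top J_L)$ vectors. By Lemma 1, they lie within $o_P(\sqrt n)$ of standard Gaussian vectors $\gamma_1,\dots,\gamma_m$ that are independent of $x$ and of the hidden layers.

Now condition on $x$ and on all weights. Stack the gradients of $e_1/\sigma_0,\dots,e_m/\sigma_0$ into $\theta\in\mathbb R^{mn}$. By (1), $\theta=\sum_aU_aF_a$, where $a=(\ell,j,i)$ ranges over the weights, the $U_a$ are independent and uniform on $[-\sqrt3,\sqrt3]$, and
$$F_{\ell,j,i}=\frac{s_\ell}{\sqrt{12}\,\sigma_0}\,(\text{row $j$ of }b_\ell)\otimes(\text{row $i$ of }J_{\ell-1}).$$

The quadratic Wasserstein distance $\mathcal W_2$ from a centered law to the standard Gaussian law is at most the $L^2$ distance, in the Frobenius norm, from a Stein kernel of that law to $I$ [17]. The variable $U_a$ has the Stein kernel $(3-U_a^2)/2$, with mean 1 and variance $1/5$. Thus $\mathbb E[\sum_a\frac12(3-U_a^2)F_aF_a^\top\mid\theta]$ is a Stein kernel of $\theta$, and
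$$\mathcal W_2\big(\theta,\mathcal N(0,I)\big)^2\le\Big\|\sum_aF_aF_a^\top-I\Big\|_{\mathrm F}^2+\frac15\sum_a\|F_a\|^4. \tag{11}$$
By Lemmas 1 and 3, the matrix in the first term has operator norm $o_P(1)$, so that term is $o_P(n)$. In the second term, a hidden layer contributes $O_P(n/N_\ell)$. The output layer contributes $O_P(n^2/N_L)$, since each row of $J_L$ is zero or $\sqrt{2/N_L}\,a_j$ in the notation of Lemma 1. So (11) is $o_P(n)$.

We can therefore couple $\theta$, up to an error $o_P(\sqrt n)$, with standard Gaussian vectors $\gamma_{m+1},\dots,\gamma_{2m}$ that are independent of $x$ and of all weights. The radius bound of Lemma 2 then gives, uniformly on $Z$,
$$\Psi(v)-\Psi(0)=(\langle\gamma_k,v\rangle)_{k\le2m}+o_P(R).$$

For a fixed unit vector $u\in\mathbb R^{2m}$, apply Lemma 2 to the projection of $\sum_ku_k\gamma_k$ onto $x^\perp$. It shows that the support functions of $\Psi(Z)-\Psi(0)$ and $\Psi(Z_K)-\Psi(0)$ equal $(1+o_P(1))R$ at $u$. These functions are $O_P(R)$-Lipschitz, so the convergence is uniform in $u$. This is the claimed Hausdorff estimate.

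Finally, given the hidden layers, $f(x)/\|x\|$ is Gaussian with covariance $(1+o_P(1))I$. Given all weights, inequality (11) applies to $e(x)/(\sigma_0\|x\|)$, with the entries of $h_{\ell-1}(x)/\|x\|$ in place of the rows of $J_{\ell-1}$. Both of its terms are then $o_P(1)$. This proves the limit law of $\Psi(0)$. □

The theorem determines the value of AppMax.

**Corollary 1.** *For a wide Gaussian network,*
$$A(x)=(1+o_P(1))\big(\|e(x)\|_1+\sqrt m\,R\,\sigma_0\|x\|\big).$$

*Proof.* Let $\nu$ be the sign vector in (2). By Theorem 5, some $v\in Z_K$ has $\Psi(v)=\Psi(0)+R\,(0,\nu)/\sqrt m+o_P(R)$. With probability tending to 1, the point $y_v$ is feasible in (2), which gives the lower bound.

Every nonzero point of $P(x)$ has the form $\tau y_v$ with $v\in Z$ and $\tau>0$. Fix $\omega\in(0,1)$. With probability tending to 1, at least $\omega n/2$ coordinates of $x$ exceed $1-\omega$. Since $\|v\|\le5\rho$, one of them differs from the corresponding coordinate of $y_v$ by at most $5\rho\sqrt{2/\omega}=o(1)$. As $\tau y_v\in K$ and $\omega$ is arbitrary, we get $\tau\le1+o_P(1)$. The upper bound follows from Theorem 5 for $Z$. □

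Now let $m=1$, and classify inputs by the sign of the output. We call the polytope of $x$ *misclassified* if some $y\in K$ has the activation pattern of $x$ in both networks, while $f(y)$ has the sign of $f(x)$ and $\tilde f(y)$ has the opposite sign. Let $\Phi$ be the standard normal distribution function.

**Corollary 2.** *Consider wide Gaussian networks with one output and with $R\to r\in[0,\infty]$. Let first $\delta\to0$ (taking the upper or the lower limit) and then $n\to\infty$. The probability that the polytope of $x$ is misclassified tends to*
$$\Phi(r)-\tfrac12\exp(-r^2/2).$$
*In particular, the limit is 1 if $N=o(n^{3/2})$, and it is 0 if $n^{3/2}=o(N)$.*

*Proof.* By symmetry, assume that $f(x)>0$. Let $H=\{0\}\times(-\infty,0)\subset\mathbb R^2$.

Suppose that misclassified points exist for arbitrarily small $\delta$. Rescale them into the bounded cross-section. They satisfy $0<f(y)<-\delta e(y)+O(\delta^2)$, so a limit point has $f=0$ and $e\le0$. Thus $\Psi(Z)$ meets the closure of $H$.

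Conversely, suppose that the interior of $\Psi(Z_K)$ meets $H$. Then some $y\in K$ satisfies all sign constraints strictly and has $f(y)=0>e(y)$. For all small $\delta$, moving $y$ slightly towards $x$ gives a misclassified point.

By Theorem 5 and the symmetry of $H$, the limiting probability is therefore the standard Gaussian measure of the $r$-neighborhood of $H$. This neighborhood consists of a half-strip of measure $\Phi(r)-\frac12$ and a half-disc of measure $\frac12(1-\exp(-r^2/2))$. □

Last, we compare AppMax with the global maximum.

**Corollary 3.** *Consider a wide Gaussian network with one output, equal hidden widths, and equal steps, and put $\bar\sigma=\sigma_0\sqrt n$. Let $x^1,\dots,x^T$ be independent uniform inputs, where $\ln T\le cn$. Let $x'$ be the point from Theorem 4(2) for $u=b_1(x^1)/\|b_1(x^1)\|$. With probability tending to 1 over the network and the sample,*
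$$\mathbb E\max_{a\le T}A(x^a)\le C\bar\sigma\Big(\sqrt{\ln2T}+\frac{n^{3/2}}N\Big),\qquad c\,\bar\sigma\sqrt n\le\mathbb E|e(x')|\le\mathbb E\sup_K|e|\le C\bar\sigma\sqrt{n\lambda}\,.$$
*The expectations are over the dither and the choice of $x'$, and $e$ is taken to be 0 at irregular points.*

*Proof.* With probability tending to 1, the hidden matrices have norms at most $C$ and $\|W_{L+1}\|\le C\sqrt N$. Then $\sigma,\sigma_2\le C\bar\sigma$ at every regular point.

By a union bound, the radius bound of Lemma 2 holds at all $T$ sample points. A point $\tau y_v\in K$ has $\tau\|x\|\le\sqrt n$. Hence each sample point $x$ satisfies
$$A(x)\le\sqrt n\,\big(|\langle\nabla e,x\rangle|/\|x\|+5\rho\|\nabla e\|\big).$$
Hoeffding's inequality and a net of the unit sphere give the first estimate.

Lemma 3 and Markov's inequality show that $\sqrt n\,s_1\langle b_1,u\rangle\ge c\bar\sigma$ on a set of regular points of volume at least $1/2$. So Theorem 4(2) applies. Finally, each layer cuts a polytope into at most $(\mathrm eN/n)^n$ pieces, so there are at most $(\mathrm eN/n)^{nL}$ polytopes. The proof of Theorem 3, with equal weights in place of the volumes, gives the last inequality. □

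For $L=1$ we have $\kappa=O(N)$. Taking $T=1$ and $N\le n^{3/2}$ in Corollary 3 thus shows that the lower bound in Theorem 2 is tight up to the factor $\sqrt\lambda$.

## 6 Comparison with Experiments

The networks in [22] were trained on MNIST and rounded without dither, and one of them is convolutional. They do not satisfy the assumptions of Section 5, so this comparison is only an illustration. We performed no new experiments.

The mean of $|\mathcal N(0,1)|$ is $\sqrt{2/\pi}$. Corollary 1 therefore suggests that the mean AppMax value exceeds the mean error at the data points by the factor $1+R\sqrt{\pi/(2m)}$, which contains no fitted parameter. Table 1 evaluates it for $n=784$ and $m=10$. For Net2 we count the 25088 and 50176 convolutional neurons, three comparisons for each of the 12544 pooling units, and the 1024 fully connected neurons.

**Table 1.** The ratio of the mean AppMax value to the mean error at the data points. The observed ratios are computed from Table 3 of [22], for 16-bit weights.

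| | $N$ | $R$ | predicted | observed |
|---|---|---|---|---|
| Net1 | 3000 | 13.3 | 6.3 | 4.05 |
| Net2 | 113920 | 0.35 | 1.14 | 1.11 |

The two networks lie on opposite sides of the threshold $n^{3/2}=21952$. For Net1, Corollary 2 suggests that most polytopes are misclassified however fine the rounding is. The fractions reported in [22] lie between 0.88 and 0.91 at all tested bitwidths.

## 7 Conclusion

We have related the error found on one linear region to the global error, for dithered rounding and to first order in the step. For any nondegenerate network with one output, counting regions along lines gives a lower bound on their typical volume. This yields both a performance guarantee for AppMax and an error bound over most of the domain. For wide Gaussian networks, the single number $\pi n^{3/2}/(\sqrt3N)$ determines what AppMax finds. With equal widths and steps, this is a vanishing part of the maximum, while the construction in Theorem 4 comes within a factor $O(\sqrt{\ln(N/n)})$ of it.

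Several questions remain open. Our limit $\delta\to0$ does not cover coarse rounding, under which many neurons change their state. The exact law is proved only for fixed depth, widths much larger than $n$, and independent weights, so it does not cover training or weight sharing. We also do not know whether the factor $\sqrt\lambda$ in Theorem 1 is necessary for the tilings that networks produce.
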